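\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{Global convergence of second-order homogeneous proximal and multiplier methods without the quadratic term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Logarithmic Quadratic Proximal (LQP) regularizer is the sum of a quadratic term and a second-order homogeneous barrier. We study the proximal methods that remain when the quadratic term is deleted. Their dual forms include the exponential method of multipliers with the multiplier-dependent penalties of Tseng and Bertsekas (1993). For general convex programs, only subsequential convergence of this method appears to be known. We prove that the whole multiplier sequence converges, with finite length, on every convex program that has a Lagrange multiplier and solvable subproblems. The objective error and the infeasibility of the last primal iterate are both $o(1/k)$. No Slater condition, smoothness or error bound is needed. Convergence also holds for a class of kernels containing the modified barriers, and for stepsizes $k^p$ with $|p|\le1$. Some restriction on the stepsizes is necessary: we construct a solvable problem in $\R^6$ on which rapidly increasing stepsizes send the iterates to infinity. Any positive quadratic term prevents this.
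\end{abstract}

\section{Introduction}

We are concerned with the convex problem
\begin{equation}\label{P}
f_*:=\min\{f(x)\mid x\in\R^n_+\},
\end{equation}
where $f:\R^n\to\R\cup\{+\infty\}$ is closed, proper and convex, and $\dom f\cap\R^n_{++}\ne\emptyset$. Its solution set $X^*$ is assumed nonempty, but it may be unbounded. Interior proximal methods absorb the sign constraints into a regularizer. The second-order homogeneous regularizers are
\begin{equation}\label{dphi}
d_\varphi(v,z)=\sum_{j=1}^n z_j^2\,\varphi(v_j/z_j),\qquad z\in\R^n_{++},
\end{equation}
where $\varphi$ is a convex kernel. Three examples motivate our study.
\begin{itemize}
\item \textbf{Exponential method of multipliers}. Let $-f$ be the dual function of a convex program with constraints $c_j(u)\le0$, and let $\varphi(t)=t\log t-t+1$. The proximal step with stepsize $\lambda$ is then the multiplier update
\begin{equation}\label{TB}
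x_j^k=x_j^{k-1}\exp\big(\lambda c_j(u^k)/x_j^{k-1}\big).
\end{equation}
Each penalty parameter is inversely proportional to its multiplier, as in Tseng and Bertsekas \cite{TB}.
\item \textbf{Modified barrier methods}. The kernels $t-1-\log t$ and $2(\sqrt t-1)^2$ give the logarithmic and hyperbolic modified barriers of Polyak \cite{Po92}, with the same penalty rule.
\item \textbf{LQP regularization}. For $\mu>0$, the kernel
\begin{equation}\label{LQP}
\varphi(t)=\frac{\frac12(t-1)^2+\mu(t-1-\log t)}{1+\mu}
\end{equation}
gives a multiple of the LQP regularizer \cite{ATB1}. Bai, Ma, Sun and Zhang \cite{BMSZ} use it, with $\mu<1$, in a multi-block alternating direction method of multipliers (ADMM). The logarithmic kernel above is the limit $\mu=\infty$.
\end{itemize}

In \cite{ATB1,BMSZ}, the barrier contributes an error proportional to $\mu\|x^k-x^{k-1}\|^2$, and the quadratic term absorbs it. This is why the lower bound on the proximal parameters in \cite{BMSZ} contains the factor $1/(1-\mu)$. We ask whether the underlying proximal method needs the quadratic term at all.

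The question is older than LQP. Tseng and Bertsekas \cite{TB} treated general convex programs with a penalty parameter common to all constraints. For the rule (\ref{TB}) they proved quadratic convergence on linear programs. Ben-Tal and Zibulevsky \cite{BZ} proved optimality of cluster points for a family of multiplier-dependent penalty methods. Auslender, Teboulle and Ben-Tiba \cite{ATB2} obtained convergence of the whole sequence after adding a quadratic term to the kernel. Later analyses also add such a term \cite{SE}, or give the penalty function a quadratic branch \cite{Po06}. For unmodified kernels, the closest result we know is that of Silva, Eckstein and Humes \cite{SEH}, who proved subsequential convergence under rules generalizing (\ref{TB}). To the best of our knowledge, convergence of the whole sequence has not been proved for general convex problems, and neither has its boundedness when $X^*$ is unbounded. These properties are not automatic: several classical methods fail to converge on coercive convex problems \cite{BP}.

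The difficulty is that a coordinate close to zero can move upward almost free of charge. Take the entropy kernel, stepsize $1$, $f(x)=\max\{x_1-\epsilon x_2,0\}$ and $x^0=(1,\epsilon^2)$ with $\epsilon$ small. The optimality condition of the proximal step gives
\[
x^1=e^{-\sigma}(1,1/\epsilon),\qquad \sigma=\frac{3\epsilon\log(1/\epsilon)}{1+\epsilon}.
\]
This step has length about $1/\epsilon$, although $f(x^0)-f_*\le1$ and $\dist(x^0,X^*)\le1$. Thus the method is not Fej\'er monotone. It satisfies no uniform sufficient decrease inequality, and its steps can be almost orthogonal to the subgradients.

The algorithm we analyze is the following Homogeneous Proximal Method (\textbf{HPM}). The class $\Phi$ is given in Definition \ref{def} and contains all the kernels above.
\begin{center}
\fbox{\parbox{0.85\textwidth}{
\textbf{Initialize} $x^0\in\R^n_{++}$ and choose $\varphi\in\Phi$ and stepsizes $\lambda_k>0$;\\[2pt]
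\textbf{For} $k=1,2,\ldots$ \textbf{do}\\[2pt]
\hspace*{.2in}$x^k\leftarrow\arg\min\left\{f(x)+\lambda_k^{-1}d_\varphi(x,x^{k-1})\mid x\in\R^n_+\right\}$;\\[2pt]
\textbf{End for}}}
\end{center}
Put $\Lambda_k=\lambda_1+\cdots+\lambda_k$ and suppose $\Lambda_k\to\infty$. We prove that HPM converges to a solution, with finite length, under \emph{any one} of the conditions
\[
\textrm{(C1) }\sup_{k\ge2}\frac{\lambda_k^2}{\Lambda_{k-1}}<\infty,\qquad
\textrm{(C2) }X^*\textrm{ is bounded},\qquad
\textrm{(C3) }\liminf_{t\to\infty}\frac{\varphi'(t)}{t}>0.
\]
The main case is (C1). It covers all bounded stepsizes, hence the rule (\ref{TB}), as well as $\lambda_k=k^p$ with $p\le1$. Condition (C3) covers (\ref{LQP}) for every $\mu$. When all three conditions fail, HPM can diverge.

Section \ref{s2} introduces the kernels and some scalar estimates. Section \ref{s3} proves a geometric theorem on nested convex sets. From it we derive global convergence and a nonergodic rate, and we then construct the divergent example. Section \ref{s4} transfers the results to multiplier methods, and Section \ref{s5} concludes.

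\textbf{Notations} We write $\R^n_+$ and $\R^n_{++}$ for the nonnegative and positive orthants, $\|\cdot\|$ for the Euclidean norm, and $[\cdot]_+$ for the componentwise positive part. The Lebesgue measure of $E\subset\R$ is $|E|$. A \emph{path} is a $1$-Lipschitz map $\gamma$ from a compact interval to a Euclidean space that has finitely many affine pieces. Its right derivative is $\dot\gamma$.

\section{Preliminaries}\label{s2}

The bounds in the next definition come from \cite{ATB2}. We do not add a quadratic term to $\varphi$.

\begin{definition}\label{def}
The class $\Phi$ consists of the strictly convex $C^1$ functions $\varphi$ on $(0,\infty)$ such that $\varphi(1)=0$, $\varphi'(0+)=-\infty$ and
\begin{equation}\label{ker}
1-1/t\le\varphi'(t)\le t-1,\qquad\forall t>0.
\end{equation}
We set $\varphi(0)=\varphi(0+)$ and $\varphi(t)=+\infty$ for $t<0$.
\end{definition}

\begin{lemma}\label{wd}
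The iterates of HPM exist, are unique and are positive. With $g_j^k:=x_j^{k-1}\varphi'(x_j^k/x_j^{k-1})$, the iterate $x^k\in\R^n_{++}$ is characterized by
\begin{equation}\label{VI}
\lambda_k\big(f(x^k)-f(y)\big)\le\ip{g^k}{y-x^k},\qquad\forall y\in\R^n_+ .
\end{equation}
\end{lemma}
\textbf{Proof}. We have $\varphi\ge0$, and $\varphi(t)\ge t-1-\log t$ for $t\ge1$. Hence the objective of the subproblem is proper, closed, coercive and strictly convex, and it has a unique minimizer. The subdifferential sum rule \cite[Theorem 23.8]{Ro} applies because $\dom f$ meets $\R^n_{++}$. Since $\varphi'(0+)=-\infty$, the regularizer has no subgradient on the boundary of the orthant. Thus $x^k>0$ and $-g^k/\lambda_k\in\partial f(x^k)$, which gives (\ref{VI}). Conversely, (\ref{VI}) and the gradient inequality for $d_\varphi(\cdot,x^{k-1})$ show that $x^k$ solves the subproblem. $\blacksquare$

\begin{lemma}\label{scalar}
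Let $x,x'>0$ and $y\ge0$ be scalars, and put
\[
\Delta=x'-x,\quad g=x\varphi'(x'/x),\quad s=\min\{g\Delta,\Delta^2\}^{1/2},\quad r=\min\{|g|,|\Delta|\}.
\]
Then $g\le\Delta$ and $r\le s\le|\Delta|$, with $s=|\Delta|$ when $\Delta\le0$. Moreover:

\noindent(i) $g(y-x')\le\frac32(y-x)^2-\frac12s^2$;

\noindent(ii) $[g]_+\le r$, $\ |g|x'\le r(x+x')$ and $g(y-x')\le r(x+y)$;

\noindent(iii) if $x'\le2x$, then $|\Delta|\le\sqrt2\,s$;

\noindent(iv) if $x'>2x$, then $xx'\le4s^2$, and hence $x\le\sqrt2\,s$.
\end{lemma}
\textbf{Proof}. By (\ref{ker}), $\Delta x/x'\le g\le\Delta$.

Suppose $\Delta\ge0$. Then $r=g$ and $s^2=g\Delta\ge g^2$. So (ii) is clear, and (i) follows from
\[
g(y-x')=g(y-x)-s^2\le\tfrac12(y-x)^2-\tfrac12s^2 .
\]
The bound $s^2\ge\Delta^2x/x'$ gives (iii). It also gives (iv), since $\Delta>x'/2$ in that case.

Suppose $\Delta<0$. Then $r=s=|\Delta|$ and $s\le-g\le sx/x'$, which gives (ii) and (iii). Put $a=x-y\le x$, so that $g(y-x')=|g|(a-s)$. If $a\le s$, this is at most $s(a-s)\le\frac12a^2-\frac12s^2$. If $a>s$, we use $x(a-s)\le a(x-s)=ax'$ to get $|g|(a-s)\le sa\le\frac32a^2-\frac12s^2$. $\blacksquare$

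\medskip
We call a coordinate update with $x'>2x$ a \emph{jump}. The quantity $s$ bounds the starting height of a jump, but it does not bound its length.

We also use a standard fact \cite[Theorem 8.2]{Ro}. For a closed convex set $K$,
\begin{equation}\label{rec}
y_i\in K,\quad t_i\to\infty,\quad y_i/t_i\to v\quad\Longrightarrow\quad K+tv\subset K,\ \ \forall t\ge0 .
\end{equation}

\section{Convergence analysis of HPM}\label{s3}

\subsection{Basic properties of $\{x^k\}$}

Let $\Delta^k=x^k-x^{k-1}$. Apply Lemma \ref{scalar} to each pair $(x_j^{k-1},x_j^k)$, and let $s_k$ and $r_k$ be the Euclidean norms of the resulting vectors of values $s$ and $r$. Thus $r_k\le s_k\le\|\Delta^k\|$. Fix $z\in X^*$, and for $k\ge1$ define
\[
e_k=f(x^k)-f(z),\qquad K_k=\{y\in\R^n_+\mid f(y)\le f(x^k)\},\qquad \rho_k=\dist(x^{k-1},K_k).
\]

\begin{lemma}\label{basic}
For all $k\ge1$,
\begin{align}
s_k^2&\le\lambda_k\big(f(x^{k-1})-f(x^k)\big),\label{b1}\\
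s_k&\le\sqrt3\,\rho_k,\label{b2}\\
\lambda_ke_k&\le r_k\big(\|x^{k-1}\|+\|z\|\big).\label{b3}
\end{align}
In particular, $\{e_k\}$ is nonincreasing, and the closed convex sets $K_k$ are nested and contain $z$.
\end{lemma}
\textbf{Proof}. For (\ref{b1}), take $y=x^{k-1}$ in (\ref{VI}) and use $\ip{g^k}{\Delta^k}\ge s_k^2$. For $y\in K_k$, (\ref{VI}) and Lemma \ref{scalar}(i) give $0\le\frac32\|y-x^{k-1}\|^2-\frac12s_k^2$, which is (\ref{b2}). For (\ref{b3}), take $y=z$ and use Lemma \ref{scalar}(ii). $\blacksquare$

\subsection{Upper bound of $\sum_k\rho_k$}

This subsection is purely geometric. Its goal is the following theorem, which makes no assumption on the individual steps.

\begin{theorem} (Upper bound estimation)\label{geo}
Let $K_1\supset K_2\supset\cdots$ be closed convex subsets of $\R^n$ with nonempty intersection. Let $x^0\in\R^n$ and $x^k\in K_k$ be arbitrary, and put
\[
\rho_k=\dist(x^{k-1},K_k),\qquad \ell_N=\sum_{k=1}^N\|x^k-x^{k-1}\|.
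\]
If $\ell_N\to\infty$, then $\sum_{k=1}^N\rho_k=o(\ell_N)$.
\end{theorem}

For exact projections, $\rho_k=\|x^k-x^{k-1}\|$ and the theorem asserts finite length. That case is known from the work of Manselli and Pucci \cite{MP} and Daniilidis et al.\ \cite{DDDL} on self-contracted curves; see \cite{ST} for other norms. From these works and \cite{DDD} we borrow the idea of placing the rest of a curve in a pointed cone and measuring its progress in finitely many directions. Because of jumps, such a cone need not exist at every time. We show by induction on the dimension that it exists, up to a small error, at sufficiently many times.

\begin{lemma}\label{path}
For each integer $n\ge0$ and each $\theta\in(0,1]$ there is $\eta=\eta(n,\theta)>0$ with the following property. Let $\gamma:[0,\ell]\to\R^n$ be a path with $\ell>0$, let $E\subset[0,\ell)$ be measurable, and let $\nu(t)$, $t\in E$, be vectors of norm at most $1$. Then the following conditions cannot all hold:

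\noindent(a) $|E\cap[0,r]|\ge\theta r$ for all $r\in[0,\ell]$;

\noindent(b) $\ip{\nu(t)}{\dot\gamma(t)}\ge\theta$ for all $t\in E$;

\noindent(c) $\ip{\nu(t)}{\gamma(s)-\gamma(t)}\ge-\eta(s-t)$ for all $t\in E$ and $s\in[t,\ell]$;

\noindent(d) $\ip{\nu(t)}{\gamma(t)-\gamma(0)}\le\eta\ell$ for all $t\in E$.
\end{lemma}
\textbf{Proof}. For $n=0$, (a) and (b) are incompatible, so we may take $\eta=1$. Let $n\ge1$ and assume the lemma in dimension $n-1$. Define
\[
\beta=\frac{\theta^2}{16},\qquad \delta=\frac12\min\{\beta,\eta(n-1,\beta)\},\qquad B=\frac4{\delta^2},\qquad A=(1+B)^{n+2}.
\]
Let $\mathcal N$ be a finite $\frac1{2A}$-net of the closed unit ball, contained in that ball, and let $M$ be its cardinality. Put
\[
\Gamma=8AM/\theta^2,\qquad \eta=\min\{\delta,\tfrac12(2\Gamma)^{-M}\}.
\]

Suppose that (a)--(d) hold. After translating and rescaling, $\gamma(0)=0$ and $\ell=1$. Close the path by setting $\gamma(1+\sigma)=(1-\sigma)\gamma(1)$ for $\sigma\in[0,1]$. For $t\in E$, (c) and (d) give
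\[
\ip{\nu(t)}{\gamma(1+\sigma)-\gamma(t)}\ge-(1-\sigma)\eta(1-t)-\sigma\eta\ge-\eta(1+\sigma-t).
\]
So (c) holds for all $s\in[t,2]$. Also $\gamma(2)=0$, and $|E\cap[0,r]|\ge\theta r/2$ for $r\le2$.

\emph{Step 1: times after which $E$ stays dense.} Let
\[
G=\{t\in E\mid |E\cap[t,s]|\ge\beta(s-t)\ \textrm{ for all }s\in[t,2]\}.
\]
We claim that
\begin{equation}\label{Gdense}
|G\cap[0,r]|\ge\theta r/4,\qquad\forall r\in[0,2].
\end{equation}
If $t\in(E\setminus G)\cap[0,r]$, there is $s>t$ with $\beta(s-t)>|E\cap[t,s]|\ge\theta s/2-r$. Hence $s\le R:=\min\{2,4r/\theta\}$. Put $\omega(t)=|E\cap[0,t]|-\beta t$, and consider the open set of those $t\in(0,R)$ for which $\omega(s)<\omega(t)$ for some $s\in(t,R]$. By Riesz's rising sun lemma, each of its components $(a,b)$ satisfies $\omega(b)\le\omega(a)$, that is, $|E\cap(a,b)|\le\beta(b-a)$. Therefore $|(E\setminus G)\cap[0,r]|\le\beta R\le\theta r/4$, and (\ref{Gdense}) follows.

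\emph{Step 2: reduction of the dimension.} Let $t\in G$, $0<r\le2-t$ and $\|v\|=1$. We claim that some $\tau\in E\cap[t,t+r)$ satisfies
\begin{equation}\label{alt}
|\ip{\nu(\tau)}{v}|>\delta\qquad\textrm{or}\qquad\ip{\nu(\tau)}{\gamma(\tau)-\gamma(t)}>\delta r .
\end{equation}
Otherwise, project $\gamma|_{[t,t+r]}$ and the vectors $\nu(\tau)$ onto $v^\perp$. This changes each inner product $\ip{\nu(\tau)}{w}$ by at most $\delta\|w\|$. The projected data satisfy (a) and (b) with $\beta$ in place of $\theta$, because $t\in G$ and $\theta-\delta\ge\beta$. They satisfy (c) and (d) with $2\delta\le\eta(n-1,\beta)$ in place of $\eta$. This contradicts the induction hypothesis.

\emph{Step 3: a pointed cone.} Fix $t\in G$, and put $w(s)=(\gamma(s)-\gamma(t))/(s-t)$ for $s\in(t,2]$. Take $t<s_1\le\cdots\le s_N\le2$ and weights $a_i>0$ with $\sum_ia_i\le1$. We first show that
\begin{equation}\label{peel}
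a_1\|w(s_1)\|\le Bm,\qquad\textrm{where }\ m:=\Big\|\sum_ia_iw(s_i)\Big\|+\eta .
\end{equation}
Let $b=\sum_ia_i/(s_i-t)$ and $r=m/(\delta b)$. If $r>s_1-t$, then $a_1\le(s_1-t)b<m/\delta$. In this case (\ref{peel}) follows from $\|w(s_1)\|\le1$.

Suppose that $r\le s_1-t$ and $w(s_1)\ne0$. For $\tau\in E\cap[t,t+r)$ put $h=\ip{\nu(\tau)}{\gamma(\tau)-\gamma(t)}$, so that $|h|\le r$. By (c), the numbers
\[
\kappa_i=a_i\Big(\ip{\nu(\tau)}{w(s_i)}-\frac h{s_i-t}+\eta\Big)
\]
are nonnegative. Their sum is at most $m-hb$. Hence $h\le m/b=\delta r$, and
\[
a_1|\ip{\nu(\tau)}{w(s_1)}|\le\kappa_1+rb+\eta\le2m+2rb\le4m/\delta .
\]
Apply Step 2 with $v=w(s_1)/\|w(s_1)\|$. We have just excluded the second alternative in (\ref{alt}). So the first holds for some $\tau$, and (\ref{peel}) follows.

Now apply (\ref{peel}) to each tail of the sum. With $m_i=\|\sum_{l\ge i}a_lw(s_l)\|+\eta$, we get $a_i\|w(s_i)\|\le Bm_i$, and hence $m_{i+1}\le(1+B)m_i$. It follows that $\sum_ia_i\|w(s_i)\|\le(1+B)^Nm_1$.

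Let $\mathcal C\subset\R^{n+1}$ be the convex hull of $\{(w(s),\|w(s)\|)\mid t<s\le2\}$. It is compact, since $w$ is continuous and is constant near $t$. By Carath\'eodory's theorem and the last estimate, every $(p,q)\in\mathcal C$ satisfies $q\le A(\|p\|+\eta)$. The minimax theorem then gives
\[
\max_{\|\xi\|\le1}\ \min_{(p,q)\in\mathcal C}\big(\ip\xi p-q/A\big)=\min_{(p,q)\in\mathcal C}\big(\|p\|-q/A\big)\ge-\eta .
\]
Replacing a maximizer $\xi$ by a nearest point $u\in\mathcal N$, we obtain
\begin{equation}\label{cone}
\ip u{\gamma(s)-\gamma(t)}+\eta(s-t)\ge\frac1{2A}\|\gamma(s)-\gamma(t)\|,\qquad\forall s\in[t,2].
\end{equation}

\emph{Step 4: counting the directions.} For $u\in\mathcal N$, let $G_u$ be the set of $t\in G$ satisfying (\ref{cone}). These measurable sets cover $G$. Suppose $G_u\ne\emptyset$, and define
\[
\tau_u=\inf G_u,\qquad \zeta(t)=\ip u{\gamma(t)}+\eta t,\qquad \underline\zeta(t)=\min_{t\le s\le2}\zeta(s).
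\]
The function $\underline\zeta$ is Lipschitz and nondecreasing. On $G_u$, (\ref{cone}) and (b) give $\underline\zeta=\zeta$ and $\dot\zeta\ge\theta/(2A)$. Two Lipschitz functions have equal derivatives almost everywhere on a set where they agree. Moreover $\underline\zeta(2)=2\eta$, and $\underline\zeta(\tau_u)=\zeta(\tau_u)\ge-\tau_u$ by continuity. Therefore
\begin{equation}\label{Gu}
\frac\theta{2A}|G_u|\le\tau_u+2\eta .
\end{equation}
List the numbers $\tau_u$ as $\tau_1\le\cdots\le\tau_{M'}$, where $M'\le M$, and put $\tau_{M'+1}=2$. By (\ref{Gdense}), $\tau_1=0$. The set $G\cap[0,\tau_{i+1})$ is covered by the first $i$ of the sets $G_u$. So (\ref{Gdense}) and (\ref{Gu}) give $\tau_{i+1}\le\Gamma(\tau_i+2\eta)$, and hence $\tau_{i+1}+2\eta\le2\Gamma(\tau_i+2\eta)$. Iterating yields $2\le2\eta(2\Gamma)^M\le1$, a contradiction. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{geo}}. Let $K_\infty=\bigcap_kK_k$. Suppose that $\sum_{k\le N}\rho_k\ge3\theta\ell_N$ for some $\theta\in(0,1]$ and infinitely many $N$. Below we consider only these $N$.

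Parametrize the polygonal line through $x^0,x^1,\ldots$ by arc length, so that $\gamma(\ell_k)=x^k$. By convexity, $\gamma(s)\in K_k$ for $s\ge\ell_k$. For each $k$ with $\rho_k\ge\theta\|x^k-x^{k-1}\|>0$, let $\nu_k$ be the unit vector pointing from $x^{k-1}$ to its projection onto $K_k$. Then
\[
\ip{\nu_k}{y-x^{k-1}}\ge\rho_k,\qquad\forall y\in K_k .
\]
Let $E$ be the union of the corresponding intervals $[\ell_{k-1},\ell_{k-1}+\rho_k)\subset[\ell_{k-1},\ell_k)$, and set $\nu(t)=\nu_k$ on each of them. For $t\in E$, $s\ge t$ and $y\in K_\infty$, we have
\begin{equation}\label{cuts}
\ip{\nu(t)}{\dot\gamma(t)}\ge\theta,\qquad\ip{\nu(t)}{\gamma(s)-\gamma(t)}\ge0,\qquad\ip{\nu(t)}{y-\gamma(t)}\ge0 .
\end{equation}
The omitted indices contribute at most $\theta\ell_N$ to $\sum_{k\le N}\rho_k$. Hence $|E\cap[0,\ell_N]|\ge2\theta\ell_N$.

Let $a_N$ minimize the $1$-Lipschitz function $\omega(t)=|E\cap[0,t]|-\theta t$ on $[0,\ell_N]$. Since $\omega(a_N)\le0$ and $\omega(\ell_N)\ge\theta\ell_N$, we have $\ell_N-a_N\ge\theta\ell_N$. By minimality and (\ref{cuts}), the restriction of $\gamma$ to $[a_N,\ell_N]$ satisfies (a)--(c) of Lemma \ref{path}. So (d) fails at some $t\in E$. By the last inequality in (\ref{cuts}), every $y\in K_\infty$ then satisfies
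\begin{equation}\label{far}
\|y-\gamma(a_N)\|\ge\ip{\nu(t)}{\gamma(t)-\gamma(a_N)}>\eta(n,\theta)\,\theta\,\ell_N .
\end{equation}

Pass to a subsequence along which $\gamma(a_N)/\ell_N\to v$, and take $z\in K_\infty$. If $v\ne0$, then $a_N\to\infty$, and (\ref{rec}) applied to each $K_k$ gives $z+\ell_Nv\in K_\infty$. The same inclusion is trivial if $v=0$. But $\|z+\ell_Nv-\gamma(a_N)\|=o(\ell_N)$, contrary to (\ref{far}). $\blacksquare$

\subsection{Global convergence and sublinear convergence rate}

By Theorem \ref{geo}, almost all the length of an infinitely long trajectory of HPM would have to come from jumps. We now exclude this.

\begin{theorem} (Global convergence)\label{main}
Let $\varphi\in\Phi$, and suppose that one of (C1)--(C3) holds. Then:

\noindent(i) $\sum_k\|x^k-x^{k-1}\|<\infty$ and $\sum_k\lambda_k(f(x^k)-f_*)<\infty$;

\noindent(ii) if $\Lambda_k\to\infty$, then $\{x^k\}$ converges to a point of $X^*$, and $f(x^k)-f_*=o(1/\Lambda_k)$.
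\end{theorem}
\textbf{Proof}. Put
\[
\ell_N=\sum_{k\le N}\|\Delta^k\|,\qquad S_N=\sum_{k\le N}s_k,\qquad m_N=\sum_{j=1}^nx_j^N,
\]
and suppose that $\ell_N\to\infty$. By (\ref{b2}) and Theorem \ref{geo}, $S_N=o(\ell_N)$. At step $k$, each coordinate decreases by at most $s_k$. Thus
\[
\ell_N\le\sum_{k\le N}\sum_j|\Delta_j^k|=m_N-m_0+2\sum_{k\le N}\sum_j[-\Delta_j^k]_+\le m_N+2nS_N .
\]
It follows that
\begin{equation}\label{mass}
m_N\to\infty,\qquad\ell_N=O(m_N),\qquad S_N=o(m_N).
\end{equation}

Under (C2), the level set $K_1$ is bounded \cite[Corollary 8.7.1]{Ro}, which contradicts (\ref{mass}). Under (C3), using also (\ref{ker}), there is $c\in(0,1]$ with $\varphi'(t)\ge c(t-1)$ for all $t\ge1$. Then $s_k\ge\sqrt c\,\|\Delta^k\|$, which contradicts $S_N=o(\ell_N)$. We now assume (C1) and argue in three steps.

\emph{Step 1: $s_{N+1}^2=O(m_N)$.} By the monotonicity of $\{e_k\}$, (\ref{b3}) and (\ref{mass}),
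\begin{equation}\label{gap}
\Lambda_Ne_N\le\sum_{k\le N}\lambda_ke_k\le\ell_N\big(\ell_N+\|x^0\|+\|z\|\big)=O(m_N^2).
\end{equation}
Hence (\ref{b1}) and (C1) give
\[
s_{N+1}^4\le\lambda_{N+1}^2e_N^2\le\frac{\lambda_{N+1}^2}{\Lambda_N}\,e_1\,\Lambda_Ne_N=O(m_N^2).
\]

\emph{Step 2: $q:=\sup_km_k/m_{k-1}$ is finite.} Otherwise there is a subsequence along which $m_k/m_{k-1}\to\infty$ and $x^k/m_k\to v$, where $v\ge0$ and $v\neq0$. By (\ref{rec}), $x^i+v\in K_i$ for every $i\ge1$. So (\ref{VI}) gives $\ip{g^i}v\ge0$. Since $g^i\le\Delta^i$ componentwise, also $\ip{\Delta^i}v\ge0$. Consequently
\begin{equation}\label{floor}
\ip v{x^i}\ge\ip v{x^0}>0,\qquad\forall i\ge0 .
\end{equation}
On the other hand, let $v_j>0$. For large $k$ in the subsequence we have $x_j^k\ge v_jm_k/2>2m_{k-1}\ge2x_j^{k-1}$, so coordinate $j$ jumps. By Lemma \ref{scalar}(iv) and Step 1,
\[
x_j^{k-1}\le4s_k^2/x_j^k=O(m_{k-1}/m_k)\to0 .
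\]
Thus $\ip v{x^{k-1}}\to0$ along the subsequence, contrary to (\ref{floor}).

\emph{Step 3: $m_k$ cannot keep doubling.} Given $N_0$, let $N_i$ be the first index after $N_{i-1}$ with $m_{N_i}\ge2m_{N_{i-1}}$, for $i=1,\ldots,n+1$. Then $m_{N_{n+1}}\le(2q)^{n+1}m_{N_0}$. Put $h=m_{N_0}/n$ and $S=S_{N_{n+1}}$. By (\ref{mass}), we can choose $N_0$ so large that $S<h/3$.

In each of the $n+1$ windows $[N_{i-1},N_i]$, some coordinate increases by at least $h$. So one coordinate $j$ does this in two windows. At the end of the first of them it is at least $h$. From then until time $N_{n+1}$ it remains at least $h-S>\sqrt2S$. By Lemma \ref{scalar}(iv), it makes no jump during this period. By Lemma \ref{scalar}(iii), its increase in the second window is then at most $\sqrt2S<h$. This is a contradiction.

Hence $\{\ell_N\}$ is bounded in all three cases. So $\{x^k\}$ converges, and summing (\ref{b3}) gives $\sum_k\lambda_ke_k<\infty$. This proves (i).

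If $\Lambda_k\to\infty$, then $e_k\to0$, and the limit of $\{x^k\}$ lies in $X^*$ because $f$ is closed. For $k>i$ we have $\Lambda_ke_k\le\Lambda_ie_k+\sum_{l>i}\lambda_le_l$. Letting $k\to\infty$ and then $i\to\infty$ proves (ii). $\blacksquare$

\medskip
\noindent\textbf{Remark 1} {\it The proof of (i) uses only that $z\in\R^n_+$ and $f(z)\le f(x^k)$ for all $k$. Suppose that the infimum $f_*$ is finite but not attained, that (C1) holds and that $\Lambda_k\to\infty$. A point $z\ge0$ with $f(z)<\lim_kf(x^k)$ would contradict $\sum_k\lambda_ke_k<\infty$. Hence $f(x^k)\to f_*$ and $\|x^k\|\to\infty$. Under these conditions, HPM therefore converges exactly when the problem has a solution.}

\medskip
We next estimate the optimality residual of the last iterate. Since $-g^k/\lambda_k\in\partial f(x^k)$, the violation of the sign and complementarity conditions is measured by
\[
R_k:=\frac1{\lambda_k}\Big(\|[g^k]_+\|+\sum_jx_j^k|g_j^k|\Big).
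\]
By Lemma \ref{scalar}(ii),
\begin{equation}\label{Rk}
\lambda_kR_k\le r_k\big(1+\|x^{k-1}\|+\|x^k\|\big).
\end{equation}
In the Euclidean proximal method with a constant stepsize, the step lengths are nonincreasing \cite{Gu}. The next lemma is a substitute for this property. Its hypothesis on $\varphi'$ holds for all the kernels in the Introduction.

\begin{lemma}\label{mono}
Suppose that $\lambda_k\equiv\lambda$ and that $\varphi'$ is concave. Then $r_m\le2s_k$ for all $m>k\ge1$.
\end{lemma}
\textbf{Proof}. Let $\chi(t)=\varphi'(1+t)/t$ for $t>-1$, with $\chi(0)=1$. This function is positive and nonincreasing. For scalars $x>0$, $\delta>-x$ and $g$, define
\[
D(x,\delta)=x^2\varphi(1+\delta/x)=\int_0^\delta\sigma\chi(\sigma/x)\,d\sigma,\qquad
V(x,g)=\sup_{\delta>-x}\{g\delta-D(x,\delta)\}.
\]
For $\delta\ge0$, $D$ is nondecreasing in $x$ and $D\le\delta^2/2$. For $\delta\le0$, $D$ is nonincreasing in $x$ and $D\ge\delta^2/2$. The supremum may be restricted to those $\delta$ with $g\delta\ge0$. So $V(\cdot,g)$ is nonincreasing if $g\ge0$ and nondecreasing if $g\le0$.

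Take $x,x',\Delta,g,s,r$ as in Lemma \ref{scalar}. The supremum defining $V(x,g)$ is attained at $\delta=\Delta$, and $g$ has the sign of $x'-x$. Therefore
\begin{equation}\label{V1}
V(x',g)\le V(x,g)=g\Delta-D(x,\Delta).
\end{equation}
We also claim that
\begin{equation}\label{V2}
V(x,g)\ge r^2/2,\qquad V(x',g)\le2s^2 .
\end{equation}
If $\Delta\ge0$, the first bound follows by taking $\delta=g$, and the second follows from (\ref{V1}). If $\Delta<0$, then $D(x,\Delta)\le\chi(\Delta/x)\Delta^2/2=g\Delta/2$. So $V(x,g)\ge g\Delta/2\ge r^2/2$. Moreover $V(x',g)\le\min\{g^2/2,|g|x'\}$. When $x'\ge x/2$ we have $|g|\le2s$. Otherwise $|g|x'\le sx\le2s^2$. This proves (\ref{V2}).

Put $U_k=\sum_jV(x_j^{k-1},g_j^k)$ and $V_k=\sum_jV(x_j^k,g_j^k)$. Add (\ref{VI}) at step $k$ with $y=x^{k+1}$ to (\ref{VI}) at step $k+1$ with $y=x^k$. This gives $\ip{g^{k+1}}{\Delta^{k+1}}\le\ip{g^k}{\Delta^{k+1}}$. Together with (\ref{V1}), it shows that
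\[
U_{k+1}\le\ip{g^k}{\Delta^{k+1}}-d_\varphi(x^{k+1},x^k)\le V_k\le U_k .
\]
By (\ref{V2}), $r_m^2\le2U_m\le2V_k\le4s_k^2$ for $m>k$. $\blacksquare$

\begin{theorem} (Nonergodic convergence rate)\label{rate}
Let $\varphi\in\Phi$ have a concave derivative, and let $\lambda_k\equiv\lambda$. Then $f(x^k)-f_*=o(1/k)$ and $R_k=o(1/k)$.
\end{theorem}
\textbf{Proof}. Condition (C1) holds, so the first assertion is Theorem \ref{main}(ii). By Lemma \ref{mono} and Theorem \ref{main}(i),
\[
\lfloor k/2\rfloor\,r_k\le2\sum_{i=\lceil k/2\rceil}^{k-1}\|\Delta^i\|\to0 .
\]
The second assertion now follows from (\ref{Rk}). $\blacksquare$

\subsection{Divergence under rapidly increasing stepsizes}

For the LQP kernel (\ref{LQP}), Theorem \ref{main} places no upper restriction on the stepsizes, however small the quadratic term is. For the entropy kernel and the two barrier kernels, a restriction is necessary.

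\begin{theorem}\label{div}
Let $\varphi\in\Phi$ satisfy $\varphi'(t)\le\log t$ for $t\ge1$. There exist a $1$-Lipschitz convex function $f$ on $\R^6$ with $0\in X^*$, a point $x^0\in\R^6_{++}$, and stepsizes $\lambda_k\uparrow\infty$ such that the iterates of HPM satisfy $\|x^k\|\to\infty$.
\end{theorem}
\textbf{Proof}. As in the counterexamples of \cite{BP}, we prescribe the trajectory first and then fit a function to it. For $i\ge-2$ put
\[
H_i=H^{(4/3)^{i+2}},\qquad W_i=H_i^{23/24},\qquad a_i=\frac{W_i^2}{32H_i}.
\]
Note that $W_{i+2}^2=H_i^{92/27}$ and $H_iH_{i+3}=H_i^{91/27}$. So for $H$ large enough and all $i\ge-2$,
\begin{equation}\label{HW}
\begin{gathered}
W_i\ge4,\qquad H_{i+1}\ge2H_i,\qquad\frac{W_{i+1}}{H_{i+1}}\le\frac{W_i}{64H_i},\\
W_{i+2}^2\ge128H_iH_{i+3}\log H_{i+3}.
\end{gathered}
\end{equation}
For $l=0,1,2$, let $p_i^l=(H_i+la_i,\,2^{-l}W_i)\in\R^2$. Split $\R^6$ into three blocks of size two, indexed modulo $3$. For $k\ge0$, define $x^k$ by letting its block $k-l$ equal $p_{k-l}^l$, for $l=0,1,2$. Clearly $\|x^k\|\to\infty$. Define $g^k$ by the formula in Lemma \ref{wd}. We claim that for $k\ge1$,
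\begin{equation}\label{sep}
\ip{g^k}{y-x^k}\ge1,\qquad\forall y\in\{0,x^{k+1},x^{k+2},\ldots\}.
\end{equation}
We estimate the contribution of each block.

Block $k$ moves from $p_{k-3}^2$ to $p_k^0$. Both of its coordinates increase, from values in $[1,2H_{k-3}]$ to values at most $H_k$. So the corresponding components of $g^k$ lie in $[0,2H_{k-3}\log H_k]$. Since $y\ge0$, this block contributes at least $-4H_{k-3}H_k\log H_k\ge-W_{k-1}^2/32$.

For $l=1,2$, block $i=k-l$ moves from $p_i^{l-1}$ to $p_i^l$. Write the corresponding block of $g^k$ as $g=(\alpha,-\beta)$. By (\ref{ker}), $a_i/2\le\alpha\le a_i$ and $2^{-l}W_i\le\beta\le W_i$. Hence
\[
-\ip g{p_i^l}\ge4^{-l}W_i^2-2a_iH_i=\big(4^{-l}-\tfrac1{16}\big)W_i^2 .
\]
For $i'>i$ and any $l'$, (\ref{HW}) gives
\[
\ip g{p_{i'}^{l'}}\ge\frac{a_i}2H_{i'}-W_iW_{i'}=W_iH_{i'}\Big(\frac{W_i}{64H_i}-\frac{W_{i'}}{H_{i'}}\Big)\ge0 .
\]
Block $i$ of $y$ is either $0$ or such a point $p_{i'}^{l'}$, except when $l=1$ and $y=x^{k+1}$. In that case it is $p_i^2$, and the contribution is $\alpha a_i+\beta W_i/4\ge W_i^2/8$. In all cases, block $k-2$ contributes at least $0$ and block $k-1$ contributes at least $W_{k-1}^2/8$. The total over the three blocks is at least $3W_{k-1}^2/32\ge1$, which proves (\ref{sep}).

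Let $A_k(x)=1-\ip{g^k}{x-x^k}$. Choose $\lambda_k\uparrow\infty$ recursively so that $\lambda_k\ge\|g^k\|$ and $A_k(x^i)/\lambda_k\le1/\lambda_i$ for $1\le i<k$. Define
\[
f(x)=\max\Big\{0,\ \sup_{k\ge1}A_k(x)/\lambda_k\Big\}.
\]
By (\ref{sep}), $f(0)=0$. So $f$ is finite, convex and $1$-Lipschitz, and $0$ is a minimizer. At $x^k$, the pieces with index less than $k$ are nonpositive by (\ref{sep}). The later pieces are at most $1/\lambda_k=A_k(x^k)/\lambda_k$. Thus the $k$th piece is active, and $-g^k/\lambda_k\in\partial f(x^k)$. By Lemma \ref{wd}, $\{x^k\}$ is the sequence generated by HPM. $\blacksquare$

\section{Extension to multiplier methods}\label{s4}

We turn to the convex program
\begin{equation}\label{CP}
h_*=\inf\{h(u)\mid u\in\mathcal U,\ c_j(u)\le0,\ j=1,\ldots,n\},
\end{equation}
where $\mathcal U\subset\R^d$ is convex, and $h,c_1,\ldots,c_n$ are finite convex functions on $\mathcal U$. Let $\mathcal L(u,x)=h(u)+\ip x{c(u)}$. We assume that $h_*$ is finite and that a Lagrange multiplier exists, that is, a point $z\ge0$ with $\inf_{\mathcal U}\mathcal L(\cdot,z)=h_*$.

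For $\varphi\in\Phi$, let $\psi$ be the conjugate of $\varphi$ restricted to $(-\infty,\sup\varphi')$. It is convex and increasing, and $\psi'=(\varphi')^{-1}$. For the entropy, logarithmic and hyperbolic kernels, $\psi(t)$ equals $e^t-1$, $-\log(1-t)$ and $2t/(2-t)$, respectively. The multiplier method is
\begin{equation}\label{MM}
\left\{\begin{array}{l}
\displaystyle u^k\in\arg\min_{u\in\mathcal U}\Big\{h(u)+\frac1{\lambda_k}\sum_{j=1}^n(x_j^{k-1})^2\,\psi\Big(\frac{\lambda_kc_j(u)}{x_j^{k-1}}\Big)\Big\},\\[12pt]
\displaystyle x_j^k=x_j^{k-1}\,\psi'\Big(\frac{\lambda_kc_j(u^k)}{x_j^{k-1}}\Big),\qquad j=1,\ldots,n .
\end{array}\right.
\end{equation}
The minimization is over those $u$ for which all the values of $\psi$ are defined, and we assume that it is attained at each step. We measure the error of the primal iterate by
\[
\mathcal E_k=|h(u^k)-h_*|+\|[c(u^k)]_+\|+\sum_j|x_j^kc_j(u^k)| .
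\]

\begin{theorem} (Convergence of the multiplier method)\label{mult}
Let $\varphi\in\Phi$, $x^0\in\R^n_{++}$ and $\Lambda_k\to\infty$. Suppose that (C1) or (C3) holds, or that the set of Lagrange multipliers is bounded. Then:

\noindent(i) $\{x^k\}$ has finite length and converges to a Lagrange multiplier of (\ref{CP});

\noindent(ii) $\sum_k\lambda_k\mathcal E_k<\infty$, and the averages $\bar u^T=\Lambda_T^{-1}\sum_{k\le T}\lambda_ku^k$ satisfy
\[
|h(\bar u^T)-h_*|+\|[c(\bar u^T)]_+\|=O(1/\Lambda_T);
\]

\noindent(iii) if $\lambda_k\equiv\lambda$ and $\varphi'$ is concave, then $\mathcal E_k=o(1/k)$.

\noindent In particular, (i)--(iii) hold for the Tseng--Bertsekas rule (\ref{TB}) with any $\lambda>0$.
\end{theorem}
\textbf{Proof}. Let $u\in\mathcal U$, and compare the objective in (\ref{MM}) at $u^k$ and at $u^k+\epsilon(u-u^k)$. Use the convexity of $h$ and $c_j$ and the monotonicity of $\psi$, divide by $\epsilon$, and let $\epsilon\downarrow0$. This gives
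\[
0\le h(u)-h(u^k)+\ip{x^k}{c(u)-c(u^k)}.
\]
So $u^k$ minimizes $\mathcal L(\cdot,x^k)$ over $\mathcal U$.

Let $f(x)=-\inf_{\mathcal U}\mathcal L(\cdot,x)$. This function is closed, proper and convex, and it is finite at $x^1>0$. Its minimizers over $\R^n_+$ are the Lagrange multipliers, and $f_*=-h_*$. For every $y$,
\[
f(y)\ge-\mathcal L(u^k,y)=f(x^k)-\ip{c(u^k)}{y-x^k}.
\]
The update in (\ref{MM}) says that $g^k=\lambda_kc(u^k)$. Hence (\ref{VI}) holds, and $\{x^k\}$ is generated by HPM. Now (i) follows from Theorem \ref{main}.

Since $h(u^k)-h_*=-e_k-\ip{x^k}{c(u^k)}$, we have $\mathcal E_k\le e_k+2R_k$. So Theorem \ref{rate} gives (iii), while Theorem \ref{main}(i) and (\ref{Rk}) give $C:=\sum_k\lambda_k\mathcal E_k<\infty$. By convexity, $h(\bar u^T)-h_*$ and $\|[c(\bar u^T)]_+\|$ are both at most $C/\Lambda_T$. Finally,
\[
h(\bar u^T)-h_*\ge-\ip z{c(\bar u^T)}\ge-\|z\|\,C/\Lambda_T,
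\]
which completes the proof of (ii). $\blacksquare$

\medskip
\noindent\textbf{Remark 2} {\it Unbounded multiplier sets arise naturally. They occur whenever a linear equality, such as the coupling constraint in \cite{BMSZ}, is written as two inequalities. Under (C1), Theorem \ref{mult} covers this case.

Theorem \ref{div} also has a multiplier form. Let $h$ be the conjugate of the function $f$ constructed there, and take $\mathcal U=\dom h$ and $c(u)=-u$. Then $u=0$ is optimal and $z=0$ is a Lagrange multiplier. The point $u^k=-g^k/\lambda_k$ minimizes $\mathcal L(\cdot,x^k)$, so by convexity of $\psi$ it solves the subproblem in (\ref{MM}). Thus increasing the penalty too quickly can make the multipliers of the exponential method diverge on a program that has a saddle point.}

\section{Concluding remarks}\label{s5}

For convex minimization with bounded or moderately growing stepsizes, second-order homogeneous proximal methods converge without the quadratic part of the LQP regularizer. In particular, the exponential multiplier method with the Tseng--Bertsekas rule produces convergent multipliers whenever a Lagrange multiplier exists, and its last primal iterate has error $o(1/k)$. The quadratic term does provide a further guarantee: it permits arbitrarily fast growth of the stepsizes when the solution set is unbounded. Theorem \ref{div} shows that this guarantee can be lost without it.

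Several questions remain. Our rates are asymptotic statements for each fixed problem and starting point, and the proof gives no useful uniform constants. We have not located the exact growth threshold between (C1) and the stepsizes of Theorem \ref{div}. Finally, the argument relies on nested level sets. It therefore does not cover general monotone variational inequalities, or the primal-dual scheme of \cite{BMSZ} with an unregularized kernel. Lemma \ref{mono} uses only monotonicity of the subdifferential and may be a starting point for those problems.

\end{document}
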